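# Provable Guarantees for Gradient Feature Learning without an Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Wei and Liang proved that gradient descent on a two-layer ReLU network competes, on a general data distribution, with the best small network whose directions are approximated by the initial gradients. Their bound contains an error floor $F$ that does not decrease with width, time or data. We show that one random perturbation of the first layer removes it. The network reaches loss $\mathrm{OPT}+\epsilon$ for arbitrarily small $\epsilon$, at the price of a factor $e^{O(F/\epsilon)}$ in width and time. This exponent is optimal for every method that selects its features by correlational queries. For the original, unperturbed algorithm, we lower the floor by a factor $\sqrt d$ on Gaussian inputs and, on all distributions, reduce the required width from $\epsilon^{-4}$ to $\epsilon^{-2}$.

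## 1 Introduction

Most proofs that neural networks learn features are tailored to one data model. The gradient feature learning framework of Shi, Wei and Liang [1] is an exception. It calls a direction $D$ a gradient feature if, with probability $p$, the gradient of a random neuron is large and has cosine above $1-\gamma$ with $\pm D$. Let $\mathrm{OPT}$ be the least loss of a network with $r$ such directions and output weights at most $A/r$ in magnitude. Their main result [1, Theorem 3.12] bounds the loss reached by gradient descent, up to a sampling term, by
$$\mathrm{OPT}+F+\epsilon,\qquad F=AB_{x1}\sqrt{2\gamma},$$
where $B_{x1}\ge\mathbb E\|x\|$.

The floor $F$ is a serious restriction. One cannot simply decrease $\gamma$, since this discards features and raises $\mathrm{OPT}$. For standard Gaussian inputs, $F$ is of order $A$ even when the gradients point within angle $d^{-1/2}$ of the right direction. *Can training compete with the gradient features without any floor? If so, what does imperfect alignment cost?*

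We answer both questions in terms of $k=F/\epsilon$.

1. If noise is added to the first layer once, after the first step, gradient descent reaches $\mathrm{OPT}+\epsilon$. The width and time are polynomial apart from a factor $e^{O(k)}$.
2. A factor $e^{\Omega(k)}$ is necessary for any method that finds its features through correlations with the label. With general statistical queries, $e^{\Omega(k^{2/3})}$ is still necessary.
3. Without noise, the algorithm of [1] needs far fewer neurons and samples than was known. In its floor, $\mathbb E\|x\|$ can be replaced by $K_1=\sup_{\|v\|=1}\mathbb E|\langle v,x\rangle|$.

The table shows the dependence on $p$, $\epsilon$ and $k$, without logarithms.

| | Floor | Width | Batch size | Total samples |
|---|---|---|---|---|
| [1, Theorem 3.12] | $AB_{x1}\sqrt{2\gamma}$ | $p^{-1}\epsilon^{-4}$ | $p^{-2}\epsilon^{-14}$ | $p^{-3}\epsilon^{-19}$ |
| Theorem 3.5(a), no noise | $AK_1\sqrt{2\gamma}$ | $p^{-1}\epsilon^{-2}$ | $\epsilon^{-2}$ | $p^{-1}\epsilon^{-6}$ |
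| Theorem 3.5(b), one perturbation | $0$ | $e^{O(k)}p^{-1}\epsilon^{-2}$ | $\epsilon^{-2}$ | $e^{O(k)}p^{-1}\epsilon^{-6}$ |

Our batch size is needed only in the first step. Requiring equal batches multiplies our last column by $\epsilon^{-2}$. We also remove two hypotheses of [1]: bounded inputs, and the upper bound $m\le e^d$ on the width.

## 2 Related Work

**Feature Learning from Gradients.** Analyses in which an early gradient step produces the features include [2, 3, 4], and more recently [5, 6]. They treat particular targets or input distributions. Zhou and Ge [7] refine approximately learned directions to arbitrary accuracy, for Gaussian inputs labeled by a teacher network. To our knowledge, [1] has remained the best guarantee in terms of gradient features for general distributions. We use its definitions and its three-part proof plan. The treatment of later steps as online convex optimization comes from [2].

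**Fixed Features.** Goel, Kanade, Klivans and Thaler [8], building on [9], learn a ReLU agnostically on the unit sphere in time $2^{O(1/\epsilon)}\mathrm{poly}(d)$ with a kernel method. Our exponent has this order for constant $\gamma$ and decreases in proportion to $\sqrt\gamma$. Lower bounds for fixed features appear in [10, 11]. Ours allows adaptively chosen features, and holds when good gradient features exist.

**Techniques.** Reweighting random features is standard [12]. Combining several noise levels is a form of Richardson extrapolation, also used in simulation-extrapolation [13]. Our coefficients come from the familiar majority, or amplifying, polynomial (see [14]). The lower bound uses the coordinate selection of Sherstov's pattern matrices [15] and the usual statistical query argument [16].

## 3 Gradient Feature Learning without an Error Floor

**Problem Setup.** Let $\mathcal D$ be a distribution on $\mathbb R^d\times[-1,1]$, and let $\sigma(z)=\max(z,0)$ with $\sigma'(z)=\mathbb 1[z>0]$. The network and its loss are
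$$f(x)=\sum_{i=1}^{4m}a_i\sigma(\langle w_i,x\rangle-b_i),\qquad \mathcal L(f)=\mathbb E\,\ell(yf(x)).$$

We use the symmetric initialization of [1]. For $i\le m$, draw $a_i\sim\mathcal N(0,\sigma_a^2)$ and $w_i\sim\mathcal N(0,\sigma_w^2I)$, and set $b_i=\tilde b>0$. Neuron $m+i$ is $(-a_i,-w_i,-b_i)$. For $i\le 2m$, neuron $2m+i$ is $(-a_i,w_i,b_i)$. The initial network is therefore zero.

**Algorithm 1** (from [1]). At each step $t=1,\dots,T$, draw a fresh batch. Take a gradient step of size $\eta^{(t)}$ in both $a$ and $W$ on the batch loss plus $\frac{\lambda^{(t)}}2(\|a\|^2+\|W\|_F^2)$. The biases stay fixed. The first batch has size $n_1$, and the others have size $n$.

**Algorithm 2.** Run Algorithm 1, but immediately after step 1 add $\tilde b\sqrt{\kappa_i}\,z_i$ to each $w_i$. Here $z_i\sim\mathcal N(0,I)$ and $\log\kappa_i$ is uniform on an interval $[\log\kappa_-,\log\kappa_+]$, all independently.

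Write $f^{(t)}$ for the network after step $t$.

**Assumption 3.1.** We have $\mathbb E\|x\|\le B_{x1}$ and $\mathbb E\|x\|^2\le B_{x2}$. The loss $\ell\ge0$ is convex, nonincreasing and 1-Lipschitz, with $\ell(0)=1$ and $\ell'(0)<0$. Here $\ell'$ is a fixed choice of subgradient.

Let $K_1,K_2$ be any numbers such that $\mathbb E|\langle v,x\rangle|\le K_1$ and $\mathbb E\langle v,x\rangle^2\le K_2$ for all unit $v$. The choice $K_1=B_{x1}$, $K_2=B_{x2}$ is always valid. For isotropic inputs one may take $K_1=K_2=1$.

### 3.1 Warm Up: One Misaligned Neuron

Suppose we want $\sigma(\langle D,x\rangle-b)$, but have neurons with a direction $v$ at distance $\theta$ from $D$. Perturb them by $\mathcal N(0,\nu^2I)$, and weight them by the likelihood ratio of $\mathcal N(D,\nu^2I)$ to $\mathcal N(v,\nu^2I)$. Their mean is a smoothed copy of the target, with error $O(\nu\|x\|)$. The weights depend on the unknown $D$, but they only need to exist, because the second layer is trained.

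The second moment of these weights is $e^{\theta^2/\nu^2}$, which would lead to a cost $e^{O(k^2)}$. Stronger noise makes the weights smaller but smooths more. The next lemma undoes the extra smoothing, for all values of $\|x\|$ at once.

**Lemma 3.2 (Extrapolation).** For each integer $N\ge1$ there are $c_N,\dots,c_{2N-1}$ with $\sum_l c_l=1$ and $\sum_l|c_l|\le8^N$ such that, for all $t\in\mathbb R$ and $s\ge0$,
$$\Big|\sum_{l=N}^{2N-1}c_l\,\mathbb E_{g\sim\mathcal N(0,1)}\,\sigma(t+\sqrt l\,sg)-\sigma(t)\Big|\le s.$$

The proof is in Appendix D. Using variances of order $N\nu^2$, the cost becomes $\exp(O(N)+\theta^2/(N\nu^2))$. Taking $N\approx\theta/\nu$ gives $e^{O(\theta/\nu)}$.

### 3.2 Core Concepts

**Definition 3.3 (Gradient Feature [1]).** Let $G(w,b)=\mathbb E\big[yx\,\mathbb 1[\langle w,x\rangle>b]\big]$. The set $S=S_{p,\gamma,B_G}$ consists of the pairs $(D,s)$, with $\|D\|=1$ and $s=\pm1$, for which
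$$\Pr_{w\sim\mathcal N(0,\sigma_w^2I)}\Big[\,|\langle G(w,s\tilde b),D\rangle|>(1-\gamma)\|G(w,s\tilde b)\|\ \text{ and }\ \|G(w,s\tilde b)\|\ge B_G\Big]\ge p.$$

The set depends on the initialization only through the ratio $\tilde b/\sigma_w$, which we regard as given. Making the sign of the bias random, as [1] allows, can only shrink it.

**Definition 3.4 (Optimal Approximation).** $\mathrm{OPT}$ is the infimum of $\mathcal L$ over the networks
$$f^*(x)=\sum_{j=1}^ra_j^*\sigma(\langle D_j,x\rangle-s_jb_j^*),\qquad (D_j,s_j)\in S,\quad\|a^*\|_1\le A,\quad B_0\le b_j^*\le B_b,$$
where $0\le B_0\le B_b$.

With $B_0=0$ and $A=rB_{a1}$, this class contains the comparison class of [1].

### 3.3 Provable Guarantee

**Theorem 3.5 (Main Result).** There is an absolute constant $C$ with the following property. Suppose Assumption 3.1 holds, $S\neq\emptyset$, $\delta\in(0,1)$ and $0<\epsilon\le A\min\{K_1,B_b\}$. Put
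$$h=\frac{\epsilon}{130A},\qquad\beta=\max\{B_0,h\},\qquad M=\frac{K_1B_b^2}{pB_G\beta h},\qquad V=1+\frac{K_1^2K_2}{\beta^2B_G^2}.$$
With $\Gamma$ as specified below, suppose
$$m\ge C\,\Gamma M\log\frac{2r}\delta,\qquad T\ge C\,\Gamma MV\frac{A^2B_b^2}{\epsilon^2},\qquad n_1\ge\frac{CrB_{x2}K_1^2}{\delta B_G^2h^2},\qquad n\ge\frac C\delta.$$
Use the hyper-parameters given in Appendix B.

**(a)** Let $\Gamma=1$. With probability at least $1-\delta$, some iterate $t\le T$ of Algorithm 1 satisfies
$$\mathcal L(f^{(t)})\le\mathrm{OPT}+AK_1\sqrt{2\gamma}+\epsilon.$$

**(b)** Take $K_1=B_{x1}$ and $K_2=B_{x2}$. Let $k=AB_{x1}\sqrt{2\gamma}/\epsilon$ and $\Gamma=e^{Ck}\log(4B_b/\beta)$. With probability at least $1-\delta$, some iterate $t\le T$ of Algorithm 2 satisfies
$$\mathcal L(f^{(t)})\le\mathrm{OPT}+\epsilon.$$

For labels $\pm1$, the same bounds hold for the classification error, which is at most $\mathcal L$.

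In part (b), the alignment $\gamma$ affects only the resources. These stay polynomial as long as $\epsilon$ is below the old floor by at most a logarithmic factor. The table in the introduction is the case $B_0=0$. If $B_0$ is a positive constant, the powers of $\epsilon$ improve to $\epsilon^{-1}$ for the width and $\epsilon^{-3}$ for the total number of samples.

**Proof Sketch.** After the first step, a fraction $\Omega(1/M)$ of the neurons has approximately the direction and threshold of any given neuron of $f^*$ (Lemma B.1). Averaging these neurons suffices for part (a).

For part (b), we split them into groups and apply the weights of Section 3.1 within each group. We normalize the weights to sum to one. The sampling error then scales with the distance between a neuron and its target, so groups of size $O(\Gamma)$ suffice (Lemma B.2).

Finally, a large bias scale makes the first layer move slowly. A stopping-time argument, using only second moments, shows that training matches the constructed network (Lemma B.5).

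## 4 Applications in Special Cases

The first case illustrates the smaller floor. The other two show that the main features of Theorem 3.5 cannot be improved. Proofs are in Appendix C.

### 4.1 Gaussian Single-Index Models

**Data Distributions.** Let $x\sim\mathcal N(0,I_d)$ and $\mathbb E[y\mid x]=g(\langle u,x\rangle)$ with $\|u\|=1$. Suppose the Hermite expansion is $g=\sum_{l\ge l_0}g_l\mathrm{He}_l$, where $l_0\ge2$ and $g_{l_0}\ne0$. Constants in this subsection may depend on $g$.

**Lemma 4.1 (Single Index: Gradient Features).** For large $d$ and a suitable ratio $\tilde b/\sigma_w$, all four pairs $(\pm u,\pm1)$ belong to $S$, with $p=\Omega(1)$, $\gamma=\Theta(1/d)$ and $B_G=\Omega(d^{-(l_0-1)/2})$.

With these parameters the floor of [1] is $\Theta(A)$. Theorem 3.5(a), with $K_1=K_2=1$, gives loss $\mathrm{OPT}+O(A/\sqrt d)+\epsilon$. For fixed $r,A,B_b,\epsilon,\delta$, it needs width $O(d^{(l_0-1)/2})$ and a first batch of size $O(d^{l_0})$. This batch size is known from analyses specific to Gaussian data [4]. It now follows from the general theorem.

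### 4.2 Parity Functions: The Exponent Is Optimal

A *feature learner* is a possibly randomized procedure that makes $n_q$ adaptive queries of tolerance $\tau$ and then outputs $m$ arbitrary real functions. There are two kinds of query:

- A *correlational* query asks for $\mathbb E[y\phi(x)]$, where $|\phi|\le1$.
- A *general* query asks for $\mathbb E[\phi(x,y)]$, where $|\phi|\le1$.

Answers may be wrong by up to $\tau$, adversarially. The learner *succeeds* if some linear combination of its functions has hinge loss at most $\mathrm{OPT}+\epsilon$. The coefficients are unrestricted and may depend on $\mathcal D$.

**Theorem 4.2 (Parity Functions: Lower Bound).** There is $c>0$ such that the following holds for every $\gamma\in(0,1/2]$ and every sufficiently large multiple $q$ of 4. Fix
$$p=\tfrac12,\quad B_G=\tfrac16,\quad r=4,\quad A=5,\quad B_0=\tfrac14,\quad B_b=B_{x1}=1.$$
Define $\epsilon$ through $k=AB_{x1}\sqrt{2\gamma}/\epsilon$, with $k=480q$ for correlational queries and $k=120\sqrt2\,q^{3/2}$ for general queries. In each case there are a ratio $\tilde b/\sigma_w$ and a family of distributions with inputs in the unit ball of $\mathbb R^{2q+1}$ such that any feature learner that succeeds with probability at least $1/2$ on every member has
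$$n_q/\tau^2+m/\epsilon\ge e^{cq}.$$

The first layer produced by step 1 of Algorithm 2 depends on the data only through estimates of the vectors $G(w_i,b_i)$. On these distributions, $2md$ correlational queries of inverse-polynomial tolerance give the accuracy used in Lemma B.1. So the optimal cost of a correlational feature learner is $e^{\Theta(k)}$, up to polynomial factors.

### 4.3 Data on a Line: The Width after One Step

For constant $\epsilon$, Theorem 3.5(a) requires width $O(A^2/p)$, where [1] requires $O(A^4/p)$. The new bound is nearly optimal for the features produced by one unperturbed step.

**Proposition 4.3.** There is $c>0$ such that, for all $p<c$ and $A>1/c$, there are a distribution on $[0,4]\times\{\pm1\}$ and a ratio $\tilde b/\sigma_w$ with the following properties for the hinge loss.

1. $\mathrm{OPT}=0$ for $r=9$, $B_0=0$, $B_b=3$, $B_G=1/6$ and every $\gamma$.
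2. Suppose $m\le cA^2/(p\sqrt{\log A})$. Take one population gradient step with $\lambda^{(1)}=1/\eta^{(1)}$ and any $\sigma_a,\eta^{(1)}$. With probability at least $1/2$, every choice of second layer then has loss at least $1/3$.

## 5 Further Implications and Conclusion

**Between Features and Kernels.** For constant $\gamma$, the gradient carries little information, and the exponent $AB_{x1}/\epsilon$ is that of kernel methods. As $\gamma$ decreases, the exponent falls linearly with the angle. Partial alignment therefore has a quantifiable value even when it is too weak to give a good predictor directly.

**Lottery Tickets.** In [1], a good subnetwork with $O(r\sqrt{mp})$ neurons exists after the first step. Keeping one good group per target in Lemma B.3 gives such a subnetwork with $r$ neurons in case (a), and $O(r\Gamma)$ neurons in case (b).

**Conclusion.** One perturbation removes the error floor from gradient feature learning, at an exponential rate that is optimal among correlational methods. It remains open whether Algorithm 1 can achieve this without injected noise. The right exponent for general statistical queries, between $k^{2/3}$ and $k$, is also open.

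# Appendix

## A Limitations

Part (b) changes the algorithm by one perturbation. As in [1], the first layer moves little after step 1, and the guarantee concerns some iterate rather than the last. Theorem 4.2 concerns query algorithms and the hinge loss. It does not cover arbitrary algorithms with access to samples.

For $B_0=0$, our number of steps is $p^{-1}\epsilon^{-6}$, whereas [1] states $p^{-1}\epsilon^{-5}$ with much larger batches. That bound appears to omit a square: the proof of Theorem D.9 there bounds $\eta\|\nabla_a\mathcal L\|^2$ by $4\eta m\max_i|\partial_{a_i}\mathcal L|$. Restoring the square gives $p^{-1}\epsilon^{-6}$. Our table uses the bound as stated in [1], and our proofs use no result of that paper.

## B Proof of the Main Result

**Notation.** Put $\nu=h/K_1\le1/130$ and $\theta=\sqrt{2\gamma}+2\nu$. Since $\|G\|\le K_1$ and $S\ne\emptyset$, we have $B_G\le K_1$. Also $h\le\beta\le B_b$, so $M\ge1$.

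In case (a), set $N=Q=1$ and $\kappa_i=0$. In case (b), set
$$N=\lceil\theta/\nu\rceil,\qquad\kappa_-=\frac{N\nu^2}{4B_b^2},\qquad\kappa_+=\frac{4N\nu^2}{\beta^2},$$
$$\Lambda=\log\frac{\kappa_+}{\kappa_-},\qquad\chi=3\Lambda(64e)^N,\qquad Q=\lceil32N^2\chi\rceil.$$
In case (b), $N\le130k+3$ and $\Lambda=2\log(4B_b/\beta)$. Thus $QN=O(\Gamma)$ in both cases. Define
$$J=\Big\lfloor\frac m{240MQ}\Big\rfloor,\qquad R^2=\frac{32A^2B_b^2}J,\qquad H^2=800mNV,$$
$$\bar\eta=\frac\epsilon{64H^2},\qquad T_0=\Big\lceil\frac{2048R^2H^2}{\epsilon^2}\Big\rceil,\qquad\varrho=\frac{\min\{H,\epsilon/(8R)\}}{\sqrt{B_{x2}}}.$$
For large $C$, the hypotheses give $J\ge32\log(4r/\delta)$ and $T>T_0$. Moreover $RH\ge AB_b\ge\epsilon$, so
$$\bar\eta^2H^2T_0\le R^2,\qquad T_0\bar\eta\epsilon/8\ge4R^2.\tag{1}$$

**Hyper-parameters.** Choose $\tilde b$ with $\tilde b^4=24\bar\eta RT_0B_{x1}/(\delta\varrho)$, and choose $\sigma_w$ to give the prescribed ratio. Set
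$$\eta^{(1)}=\frac{\delta R}{128m\tilde b(\sigma_wB_{x1}+\tilde b)},\qquad\lambda^{(1)}=\frac1{\eta^{(1)}},\qquad\sigma_a=\frac{\tilde b}{\eta^{(1)}|\ell'(0)|\beta B_G}.$$
For $t\ge2$, set $\eta^{(t)}=\bar\eta/\tilde b^2$ and $\lambda^{(t)}=0$.

**Normalization.** Write $u_i=w_i/\tilde b$ and $\alpha_i=\tilde ba_i$. Then $f=\langle\alpha,\phi_U\rangle$, where
$$\phi_U(x)_i=\sigma(\langle u_i,x\rangle-b_i/\tilde b).$$
We write $\mathcal L(\alpha,U)$ for the loss of this network.

Let $\hat G$ be the version of $G$ computed on the first batch, and let $\xi_i=a_i^{(0)}/\sigma_a$. The initial network is zero and $\eta^{(1)}\lambda^{(1)}=1$. Hence, including the perturbation,
$$u_i^{(1)}=\bar u_i+\sqrt{\kappa_i}\,z_i,\qquad\bar u_i=\frac{\xi_i\hat G(w_i^{(0)},b_i)}{\beta B_G}.\tag{2}$$

Fix a network as in Definition 3.4 with loss at most $\mathrm{OPT}+\epsilon/4$, and replace each $b_j^*$ by $\max\{b_j^*,h\}$. The resulting network $f^*=\sum_ja_j^*\psi_j^*$, with neurons $\psi_j^*$, satisfies
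$$b_j^*\in[\beta,B_b],\qquad\mathcal L(f^*)\le\mathrm{OPT}+\epsilon/4+Ah.\tag{3}$$

### B.1 Feature Learning

Call a neuron $i\le2m$ *$j$-aligned* if $b_i=s_j\tilde b$ and $\bar u_i=v_i/\hat b_i$, where
$$\|v_i\|=1,\qquad\|v_i-D_j\|\le\theta,\qquad\hat b_i\in[b_j^*,b_j^*+h].$$

**Lemma B.1 (Feature Emergence).** With probability at least $1-\delta/4$, every $j\le r$ has at least $m/(240M)$ aligned neurons.

*Proof.* Fix $j$. Let $E$ be the set of $w$ in Definition 3.3 for $(D_j,s_j)$, so that $\Pr[E]\ge p$. For each fixed $w$, with bias $s_j\tilde b$, we have $\mathbb E\|\hat G-G\|^2\le B_{x2}/n_1$. Therefore
$$\Pr\big[\|\hat G-G\|>\nu B_G\big]\le\frac{B_{x2}}{n_1\nu^2B_G^2}\le\frac\delta{16r}.$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/(8r)$ over the batch, the set
$$E'=\{w\in E:\|\hat G-G\|\le\nu B_G\}$$
has measure at least $p/2$. Condition on such a batch.

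For $w\in E'$ we have $B_G/2\le\|\hat G\|\le3K_1/2$. The unit vector $\hat G/\|\hat G\|$ is within $2\nu$ of $G/\|G\|$, and hence within $\theta$ of one of $\pm D_j$.

By (2), $\hat b_i=\beta B_G/(|\xi_i|\|\hat G\|)$. So a neuron with bias $s_j\tilde b$ and $w_i^{(0)}\in E'$ is aligned whenever $\xi_i$ lies in a certain interval. This interval is contained in $[-2,2]$ and has length
$$\frac{\beta B_Gh}{\|\hat G\|\,b_j^*(b_j^*+h)}\ge\frac{\beta B_Gh}{3K_1B_b^2}.$$
The variable $\xi_i$ is independent of $w_i^{(0)}$ and the batch, and its density on $[-2,2]$ exceeds $1/20$.

Thus the $m$ neurons $i\le2m$ with bias $s_j\tilde b$ are aligned independently, each with probability at least $1/(120M)$. By the Chernoff bound, fewer than $m/(240M)$ are aligned with probability at most $e^{-m/(960M)}\le\delta/(8r)$. A union bound over $j$ finishes the proof. ∎

### B.2 Existence of a Good Network

Condition on the initialization and the first batch. For a $j$-aligned neuron, put
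$$\Delta_i=v_i-D_j,\qquad X_i=\Delta_i+\hat b_i\sqrt{\kappa_i}\,z_i.$$
By homogeneity of $\sigma$,
$$\psi_i(x):=\hat b_i\,\phi_{U^{(1)}}(x)_i=\sigma(\langle D_j+X_i,x\rangle-s_j\hat b_i).\tag{4}$$
Below, $\|\cdot\|_{L^1}$ is taken with respect to the distribution of $x$.

**Lemma B.2 (Correcting the Direction).** In case (b), fix $Q$ neurons that are $j$-aligned. With probability at least $5/8$ over their perturbations, there are coefficients $\mu_i$ such that
$$\sum_i\mu_i^2\le1,\qquad\Big\|\sum_i\mu_i\psi_i-\psi_j^*\Big\|_{L^1}\le64h.$$

*Proof.* Put $Y_i=\hat b_i^2\kappa_i/\nu^2$. Since $\hat b_i\in[\beta,2B_b]$, the variable $Y_i$ has density $1/(\Lambda Y)$ on an interval containing $[N,4N]$. Given $Y_i$, we have $X_i\sim\mathcal N(\Delta_i,Y_i\nu^2I)$.

With the coefficients of Lemma 3.2, define
$$c(Y)=\frac\Lambda{\log2}\sum_{l=N}^{2N-1}c_l\,\mathbb 1[l\le Y\le2l],\qquad\rho_i=c(Y_i)\exp\Big(\frac{\|\Delta_i\|^2-2\langle X_i,\Delta_i\rangle}{2Y_i\nu^2}\Big).$$
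The exponential is the likelihood ratio of $\mathcal N(0,Y_i\nu^2I)$ to $\mathcal N(\Delta_i,Y_i\nu^2I)$. Let $z\sim\mathcal N(0,I)$ be independent of $Y_i$, and let $\Psi$ have at most linear growth. Changing measure, and completing the square for the second identity, gives
$$\mathbb E[\rho_i\Psi(X_i)]=\int_1^2\sum_lc_l\,\mathbb E\,\Psi(\sqrt{l\lambda}\,\nu z)\,\frac{d\lambda}{\lambda\log2},\tag{5}$$
$$\mathbb E[\rho_i^2\Psi(X_i)^2]=\mathbb E\Big[c(Y_i)^2e^{\|\Delta_i\|^2/(Y_i\nu^2)}\,\Psi(\sqrt{Y_i}\,\nu z-\Delta_i)^2\Big].\tag{6}$$

The function $c$ is supported in $[N,4N]$, and $\|\Delta_i\|\le\theta\le N\nu$. So on this support the exponential in (6) is at most $e^N$. Also
$$\mathbb E\,c(Y_i)^2\le\Big(\frac{\Lambda8^N}{\log2}\Big)^2\frac{\log4}\Lambda\le3\Lambda\,64^N.$$
Taking $\Psi=1$ gives $\mathbb E\rho_i=1$ and $\mathbb E\rho_i^2\le\chi$.

Now fix $x$ and take
$$\Psi(X)=\sigma(\langle D_j+X,x\rangle-s_j\hat b_i)-\psi_j^*(x),$$
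which satisfies $|\Psi(X)|\le|\langle X,x\rangle|+h$. Apply Lemma 3.2 inside (5), with $s=\sqrt\lambda\,\nu\|x\|$. Apply Minkowski's inequality in (6), conditionally on $Y_i$. This yields
$$\big|\mathbb E\,\rho_i(\psi_i-\psi_j^*)(x)\big|\le2\nu\|x\|+h,$$
$$\big(\mathbb E\,\rho_i^2(\psi_i-\psi_j^*)(x)^2\big)^{1/2}\le\sqrt\chi\,(3N\nu\|x\|+h).$$
The $Q$ terms are independent, and $\nu\,\mathbb E\|x\|\le h$. Bounding their average by its mean plus its standard deviation, and integrating over $x$, we obtain
$$\mathbb E\Big\|\frac1Q\sum_i\rho_i(\psi_i-\psi_j^*)\Big\|_{L^1}\le3h+4Nh\sqrt{\chi/Q}\le4h.$$

By the inequalities of Markov and Chebyshev, each of the following fails with probability at most $1/8$:
$$\Big\|\frac1Q\sum_i\rho_i(\psi_i-\psi_j^*)\Big\|_{L^1}\le32h,\qquad\sum_i\rho_i\ge\frac Q2,\qquad\sum_i\rho_i^2\le8Q\chi.$$
When all three hold, take $\mu_i=\rho_i/\sum_{i'}\rho_{i'}$. These coefficients sum to one, so the error is at most $64h$. Finally, $\sum_i\mu_i^2\le32\chi/Q\le1$. ∎

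**Lemma B.3 (Existence of Good Networks).** With probability at least $1-\delta/2$, there is $\tilde\alpha$ with $\|\tilde\alpha\|\le R/2$ and
$$\mathcal L(\tilde\alpha,U^{(1)})\le\mathrm{OPT}+\frac{3\epsilon}4+\begin{cases}AK_1\sqrt{2\gamma}&\text{in case (a),}\\0&\text{in case (b).}\end{cases}$$

*Proof.* On the event of Lemma B.1, form $J$ disjoint groups of $Q$ aligned neurons for each $j$.

In case (a), every group is a single neuron. Call it good and set $\mu_i=1$. By (4),
$$\|\psi_i-\psi_j^*\|_{L^1}\le K_1\theta+h=K_1\sqrt{2\gamma}+3h.$$

In case (b), call a group good if the conclusion of Lemma B.2 holds. For fixed $j$, the groups are good independently. By Hoeffding's inequality, at least $J/2$ of them are good, except with probability $e^{-J/32}\le\delta/(4r)$.

Average $\sum_i\mu_i\psi_i$ over the good groups for $j$. By (4), the average equals $\langle\alpha^j,\phi_{U^{(1)}}\rangle$ for a vector with
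$$\|\alpha^j\|^2\le\frac{(2B_b)^2}{J/2}=\frac{8B_b^2}J.$$
Put $\tilde\alpha=\sum_ja_j^*\alpha^j$. The triangle inequality gives $\|\tilde\alpha\|\le R/2$, even if different $j$ share neurons. The loss bound follows from (3), the Lipschitz property of $\ell$, and $65Ah=\epsilon/2$. ∎

### B.3 Learning the Classifier

**Lemma B.4 (Bounds after the First Step).** With probability at least $1-\delta/4$, we have $\|\alpha^{(1)}\|\le R/2$ and $\mathbb E_x\|\phi_{U^{(1)}}(x)\|^2\le H^2$.

*Proof.* We exclude four events, each of probability at most $\delta/16$.

The first update gives
$$\mathbb E\|\alpha^{(1)}\|_1\le4m\tilde b\eta^{(1)}(\sigma_wB_{x1}+\tilde b)=\delta R/32,$$
so Markov's inequality handles $\alpha^{(1)}$.

Next, on the first batch,
$$\sup_{w,b}\|\hat G(w,b)\|\le\sup_{\|v\|\le1}\frac1{n_1}\sum_l|\langle v,x_l\rangle|.$$
By Lemma D.1(i), this exceeds $2K_1$ with probability at most $4B_{x2}/(n_1K_1^2)\le\delta/16$.

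Let $\Sigma=\mathbb E\,xx^\top$. By Lemma D.1(ii), each of the bounds
$$\sum_{i\le4m}\xi_i^2=4\sum_{i\le m}\xi_i^2\le32m,\qquad\sum_{i\le4m}z_i^\top\Sigma z_i\le32mB_{x2}$$
fails with probability at most $e^{-m}\le\delta/16$.

In case (b), $\kappa_+B_{x2}\le4NV$, because $\nu\le1\le K_1/B_G$. So in both cases (2) gives
$$\mathbb E_x\|\phi_{U^{(1)}}\|^2\le3\sum_{i\le4m}\Big(\frac{4K_1^2K_2}{\beta^2B_G^2}\xi_i^2+\kappa_iz_i^\top\Sigma z_i+1\Big)\le800mNV.\qquad∎$$

**Lemma B.5 (Later Steps).** Condition on an outcome of step 1 for which the conclusions of Lemmas B.3 and B.4 hold. With probability at least $1-\delta/4$, some $t\le T_0$ satisfies
$$\mathcal L(\alpha^{(t)},U^{(t)})\le\mathcal L(\tilde\alpha,U^{(1)})+\epsilon/4.\tag{7}$$

*Proof.* In normalized coordinates, the updates satisfy
$$\alpha^{(t+1)}=\alpha^{(t)}-\bar\eta(g_t+e_t),\qquad\|U^{(t+1)}-U^{(t)}\|_F\le\bar\eta\,\tilde b^{-4}\|\alpha^{(t)}\|\,\bar x_t.$$
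Here $g_t=\mathbb E[\ell'(yf^{(t)}(x))\,y\,\phi_{U^{(t)}}(x)]$ is a subgradient of the convex function $\mathcal L(\cdot,U^{(t)})$ at $\alpha^{(t)}$. The sampling error $e_t$ has conditional mean zero, and $\bar x_t$ is the batch average of $\|x\|$.

Put $\Phi_t=\|\alpha^{(t)}-\tilde\alpha\|^2$, so that $\Phi_1\le R^2$. Let $t_*$ be the first time at which one of the following occurs:

- (7) holds;
- $\Phi_t>4R^2$;
- $\|U^{(t)}-U^{(1)}\|_F>\varrho$;
- $t=T_0+1$.

For $t<t_*$, the choice of $\varrho$ gives
$$\mathbb E_x\|\phi_{U^{(t)}}\|^2\le4H^2,\qquad\mathcal L(\tilde\alpha,U^{(t)})\le\mathcal L(\tilde\alpha,U^{(1)})+\epsilon/8.$$
Hence $\|g_t\|\le2H$, and the conditional second moment of $e_t$ is at most $4H^2/n$. Since (7) fails at $t$, convexity gives $\langle g_t,\alpha^{(t)}-\tilde\alpha\rangle\ge\epsilon/8$. Using $8\bar\eta^2H^2=\bar\eta\epsilon/8$, we get
$$\Phi_{t+1}\le\Phi_t-\bar\eta\epsilon/8-2\bar\eta\langle e_t,\alpha^{(t)}-\tilde\alpha\rangle+2\bar\eta^2\|e_t\|^2.$$

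Sum this over $t<t_*$. By (1), the inner-product terms form a stopped martingale with second moment at most $64R^4/n$. The last terms have total expectation at most $8R^2/n$. So, except with probability $72/n\le\delta/8$, both sums are at most $R^2$, and
$$0\le\Phi_{t_*}\le3R^2-(t_*-1)\bar\eta\epsilon/8.$$
This gives $\Phi_{t_*}\le4R^2$ and, by (1), $t_*\le T_0$.

Finally, $\|\alpha^{(t)}\|\le3R$ for $t<t_*$, so
$$\mathbb E\|U^{(t_*)}-U^{(1)}\|_F\le3\bar\eta RT_0B_{x1}/\tilde b^4=\delta\varrho/8.$$
Except with probability $\delta/8$, the first layer has therefore moved by at most $\varrho$. The only remaining reason to stop is (7). ∎

*Proof of Theorem 3.5.* Combine Lemmas B.3, B.4 and B.5. Their failure probabilities sum to $\delta$. ∎

## C Proofs for the Special Cases

### C.1 Gaussian Single-Index Models

*Proof of Lemma 4.1.* Fix $t_0>0$ with $\mathrm{He}_{l_0-2}(\pm t_0)\neq0$, and take $\tilde b/\sigma_w=t_0\sqrt d$. Write
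$$\bar w=w/\|w\|,\qquad c=\langle u,\bar w\rangle,\qquad t=b/\|w\|,\qquad u=c\bar w+\sqrt{1-c^2}\,u'.$$
The vector $G=G(w,b)$ lies in the span of $\bar w$ and $u'$. With $Z\sim\mathcal N(0,1)$, Mehler's formula and Gaussian integration by parts give
$$\langle G,\bar w\rangle=\sum_lg_lc^l\,\mathbb E\big[\mathrm{He}_l(Z)Z\,\mathbb 1[Z>t]\big],$$
$$\langle G,u'\rangle=\sqrt{1-c^2}\sum_ll\,g_lc^{l-1}\,\mathbb E\big[\mathrm{He}_{l-1}(Z)\mathbb 1[Z>t]\big].$$
The last expectation equals $\mathrm{He}_{l-2}(t)\varphi(t)$, where $\varphi$ is the Gaussian density. Since $|g|\le1$, we have $|g_l|\sqrt{l!}\le1$. Cauchy–Schwarz then shows that, for $|c|\le1/2$ and uniformly in $t$,
$$\big\|G-l_0g_{l_0}\mathrm{He}_{l_0-2}(t)\varphi(t)\,c^{l_0-1}u\big\|=O(|c|^{l_0}).$$
For either sign of $b$, with probability $\Omega(1)$ we have $1\le\sqrt d\,|c|\le2$ and $|t|=t_0+o(1)$. On this event $\|G\|=\Omega(d^{-(l_0-1)/2})$, and $G$ makes an angle $O(d^{-1/2})$ with $\pm u$. ∎

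### C.2 Parity Functions

**Data Distributions.** Use coordinates $e_0$ and $e_{l,i}$, for $l\le q$ and $i\in\{1,2\}$. For $z\in\{\pm1\}^{q\times2}$ and a secret $I\in\{1,2\}^q$, put
$$x(z)=-\frac{e_0}2+\frac{z}{2\sqrt{2q}},\qquad t_I(z)=\sum_lz_{l,I_l},\qquad y_I(z)=\prod_lz_{l,I_l}.$$

For correlational queries, let $\Omega(t)=\big(\sin(\pi t/8)/(\pi t/8)\big)^2$. For general queries, let $\Omega\equiv1$. In both cases $0\le\Omega\le1$, and $\Omega(t)=\mathbb E_\omega e^{\mathrm i\omega t}$ for a random variable with $|\omega|\le\pi/4$. In the first case, $\omega$ is a sum of two independent uniforms on $[-\pi/8,\pi/8]$.

Let $Z=\mathbb E_z\Omega(t_I(z))$ for uniform $z$. The distribution $\mathcal D_I$ is the equal mixture of three components:

1. The point $(e_0,+1)$.
2. The pair $(x(z),y)$, with $z$ uniform and $y$ an independent uniform sign.
3. The pair $(x(z),y_I(z))$, where $z$ has density $\Omega(t_I(z))/Z$ relative to the uniform distribution.

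Write $\mathbb E_I$ and $\Pr_I$ for the third component. For uniform $z$, let $\pi_0=\Pr[t_I=0]\ge1/\sqrt{2q}$. Then $Z\ge\pi_0$.

The variable $t_I$ is even, and zero is its most likely value under uniform $z$. In the correlational case, $\sum_{j\in\mathbb Z}\Omega(2j)=4$ by Poisson summation. So $Z\le4\pi_0$, and $\Pr_I[t_I=0]\ge1/4$. In the general case, $\Pr_I[t_I=0]\ge1/\sqrt{2q}$.

**Lemma C.1 (Parity Functions: Existence of Good Networks).** With $\tilde b/\sigma_w=2\sqrt d$, every $\mathcal D_I$ has $\mathrm{OPT}\le2/3-2\epsilon$.

*Proof.* With probability at least $3/4$ we have $\|w\|<\tilde b$, and then $G(w,-\tilde b)=\mathbb E[yx]$. The function $y_I\,\Omega(t_I)$ is even in $z$, so
$$\mathbb E[yx]=\tfrac13\big(1-\tfrac12\mathbb E_Iy\big)e_0.$$
This vector has norm at least $1/6$. Hence $(D,-1)\in S$ for every unit $D$ with $\langle D,e_0\rangle>1-\gamma$.

Take
$$D=\sqrt{1-\gamma}\,e_0+\sqrt{\gamma/q}\sum_le_{l,I_l},\qquad b=\frac{\sqrt{1-\gamma}}2,\qquad\zeta=\frac{\sqrt\gamma}{2\sqrt2\,q}.$$
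Then $\langle D,x(z)\rangle+b=\zeta t_I(z)$. The network
$$f^*(x)=\sigma(\langle e_0,x\rangle+\tfrac12)+\sigma(\langle D,x\rangle+b+\zeta)-2\sigma(\langle D,x\rangle+b)+\sigma(\langle D,x\rangle+b-\zeta)$$
belongs to the comparison class. It has $f^*(e_0)=3/2$ and $f^*(x(z))=\zeta\,\mathbb 1[t_I(z)=0]$.

Since 4 divides $q$, we have $y_I=1$ whenever $t_I=0$. So
$$\mathcal L(f^*)=\frac23-\frac\zeta3\Pr\nolimits_I[t_I=0].$$
The two values of $k$ correspond to $\epsilon=\zeta/24$ and $\epsilon=\zeta/(6\sqrt{2q})$, and the claim follows. ∎

**Lemma C.2 (Small Correlations).** For every real function $\phi$ of $z$,
$$2^{-q}\sum_I(\mathbb E_I[y\phi])^2\le2q\,(3/4)^q\,\mathbb E_z\phi^2.$$

*Proof.* Fix $|\omega|\le\pi/4$, and consider the functions
$$y_Ie^{\mathrm i\omega t_I}=\prod_l(z_{l,I_l}\cos\omega+\mathrm i\sin\omega).$$
Under uniform $z$, their Gram matrix is the $q$-th tensor power of
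$$\begin{pmatrix}1&\sin^2\omega\\\sin^2\omega&1\end{pmatrix}.$$
Its operator norm is at most $(3/2)^q$. Therefore
$$\sum_I\big|\mathbb E_z[\phi\,y_Ie^{\mathrm i\omega t_I}]\big|^2\le(3/2)^q\,\mathbb E_z\phi^2.$$
Apply Jensen's inequality in $\omega$, and use $Z^{-2}\le2q$. ∎

*Proof of Theorem 4.2.* Draw $I$ uniformly and fix the learner's random bits.

*Queries.* To a correlational query $\phi$, give the default answer $\phi(e_0)/3$ whenever it is valid. Write a general query as $\phi_0(x)+y\phi_1(x)$, with $|\phi_1|\le1$, and use the default answer $\mathbb E\phi_0+\phi_1(e_0)/3$. This does not depend on $I$, because $\Omega\equiv1$ in that case.

The run with all default answers is independent of $I$. By Lemma C.2, some answer in this run is invalid with probability at most $2q\,n_q(3/4)^q/\tau^2$. It remains to consider the $m$ functions output by this run.

*Features.* Restrict their span to the points $x(z)$, with the norm $\mathbb E_z|f|$. By Auerbach's lemma, this space has a basis $\phi_1,\phi_2,\dots$ of at most $m$ unit vectors such that every $f=\sum_ic_i\phi_i$ satisfies $|c_i|\le\mathbb E_z|f|$. Put
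$$K=(4/3)^{q/3},\qquad B=\{z:\max_i|\phi_i(z)|>K\}.$$
The uniform measure of $B$ is at most $m/K$. So $\Pr_I[B]\le m\sqrt{2q}/K$.

Suppose a function $f$ in the span has loss at most $\mathrm{OPT}+\epsilon\le2/3-\epsilon$. Its loss on the second component is $\mathbb E_z\max\{1,(1+|f|)/2\}$, which must lie in $[1,2]$. It follows that $\mathbb E_z|f|\le3$, and that the loss on the third component is at most $1-3\epsilon$. The hinge loss is at least $(1-yf)\mathbb 1_{B^c}$, so
$$3\epsilon\le\Pr\nolimits_I[B]+3\sum_i\big|\mathbb E_I[y\phi_i\mathbb 1_{B^c}]\big|.$$

The right side does not involve $f$. Since $\mathbb E_z[\phi_i^2\mathbb 1_{B^c}]\le K$, Lemma C.2 bounds its average over $I$ by
$$m\sqrt{2q}\,\big(K^{-1}+3\sqrt K(3/4)^{q/2}\big)=4m\sqrt{2q}\,(3/4)^{q/3}.$$
By Markov's inequality, the overall success probability is at most
$$2q\,(3/4)^q\,\frac{n_q}{\tau^2}+2\sqrt{2q}\,(3/4)^{q/3}\,\frac m\epsilon.$$
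For large $q$, this can reach $1/2$ only if $n_q/\tau^2+m/\epsilon\ge e^{cq}$. ∎

### C.3 Data on a Line

*Proof of Proposition 4.3.* A *triple* with center $x_0$ and radius $\rho$ puts mass $1/2$ on $(x_0,+1)$ and mass $1/4$ on each of $(x_0\pm\rho,-1)$. On a triple, $\mathbb E[yx]=0$. By convexity, any function that is affine on the triple's interval has hinge loss at least 1 there.

Let $\zeta=21/A$, and mix equally the triples with $(x_0,\rho)$ equal to $(2\zeta,\zeta)$, $(1,\zeta)$ and $(3,1)$.

*Initial gradients.* The initial kink $b_i/w_i$ of each neuron has the law of $t/g$, where $t=\tilde b/\sigma_w$ and $g\sim\mathcal N(0,1)$. For small $p$, choose $t\ge1$ with $\Pr[t/4<g<t/2]=p$. For $0\le a<b$, the Gaussian tails satisfy
$$\Pr[g>b]\le e^{-(b^2-a^2)/2}\Pr[g>a].$$
So the kink lies in $(0,4]$ with probability at most $12p$. For small $\zeta$, it lies in $(0,3\zeta]$ with probability at most $p\zeta^2$.

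The gradient $G$ is zero if the kink is outside the three intervals. Inside the second, $|G|=(1\pm\zeta)/12$. Inside the third, $|G|\in\{1/6,1/3\}$. In particular $(1,+1)\in S$.

*The comparison network.* Interpolate the nine labels piecewise linearly, starting from the value zero at $\zeta/2$. This takes nine neurons with biases at most 3, and $\|a^*\|_1=20/\zeta+6\le A$. Hence $\mathrm{OPT}=0$.

*The learned kinks.* Except with probability $4mp\zeta^2$, no initial kink lies in the first interval. After the step, neurons with $G=0$ are constant. Every other neuron has $|G|\in[1/24,1/3]$, and its new kink has absolute value $\mu/(|\xi_i||G|)$, where $\mu=\tilde b/(\eta^{(1)}\sigma_a)$. There are two cases.

- If $\mu\ge2\zeta\sqrt{\log(1/\zeta)}$, reaching the first interval requires $|\xi_i|\ge\mu/\zeta$. This has probability at most $\zeta^2$.
- Otherwise, reaching the second interval confines $|\xi_i|$ to an interval of length $O(\mu\zeta)$. This has probability $O(\zeta^2\sqrt{\log(1/\zeta)})$.

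Thus, except with probability $O(mp\zeta^2\sqrt{\log(1/\zeta)})$, one of the intervals contains no kink. For small $c$, this probability is at most $1/2$. When an interval contains no kink, every second layer has loss at least $1/3$. ∎

## D Auxiliary Lemmas

*Proof of Lemma 3.2.* Define the coefficients by
$$P(u)=\Pr[\mathrm{Bin}(2N-1,u)\ge N]=\sum_{i=N}^{2N-1}\binom{2N-1}iu^i(1-u)^{2N-1-i}=\sum_{l=N}^{2N-1}c_lu^l.$$
Then $\sum_lc_l=P(1)=1$ and $\sum_l|c_l|\le2^{2N-2}\,2^{N-1}\le8^N$. Markov's inequality for the number of failures gives
$$0\le1-P(u)\le2(1-u)\qquad\text{for }u\in[0,1].$$

We use the identity
$$\sigma(t)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega.$$
With $u_\omega=e^{-\omega^2s^2/2}$, we have $\mathbb E\cos(\omega(t+\sqrt l\,sg))=u_\omega^l\cos\omega t$. So the quantity to be bounded equals
$$\Big|\frac1\pi\int_0^\infty\frac{(1-P(u_\omega))\cos\omega t}{\omega^2}\,d\omega\Big|\le\frac2\pi\int_0^\infty\frac{1-u_\omega}{\omega^2}\,d\omega=2\,\mathbb E\sigma(sg)=\sqrt{2/\pi}\;s.\qquad∎$$

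**Lemma D.1.**

(i) For i.i.d. inputs $x_1,\dots,x_n$,
$$\mathbb E\Big[\sup_{\|v\|\le1}\Big(\frac1n\sum_l|\langle v,x_l\rangle|-\mathbb E|\langle v,x\rangle|\Big)\Big]^2\le\frac{4B_{x2}}n.$$

(ii) Let $Y_1,\dots,Y_n$ be i.i.d. positive semidefinite quadratic forms in standard Gaussian vectors, with mean $\mu$. Then $\Pr[\sum_iY_i>8n\mu]\le e^{-n}$.

*Proof.* (i) Let $\varepsilon_l$ be independent uniform signs. The contraction inequality [17, proof of Theorem 4.12] states that, for convex nondecreasing $\Psi$ and a bounded set of vectors $t$,
$$\mathbb E\,\Psi\Big(\sup_t\sum_l\varepsilon_l|t_l|\Big)\le\mathbb E\,\Psi\Big(\sup_t\sum_l\varepsilon_lt_l\Big).$$
Apply symmetrization and then this inequality, with $\Psi(s)=\max(s,0)^2$. The left side of (i) is at most $4\,\mathbb E\|\frac1n\sum_l\varepsilon_lx_l\|^2\le4B_{x2}/n$.

(ii) We may assume $\mu>0$. Then $Y_i/\mu$ is a convex combination of squared standard Gaussians, so Jensen's inequality gives $\mathbb E\,e^{Y_i/(4\mu)}\le\sqrt2$. By Markov's inequality, the probability is at most $(\sqrt2\,e^{-2})^n\le e^{-n}$. ∎
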